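# Changeover Formulations under the Triangle Inequality: All Facets without Run Limits, and All Facets of Bounded Right-Hand Side with Them

Claude

*Autonomous unpublished manuscript*

## Abstract

Velez, Dong and Maravelias (2017) identified one family of facets of the polytope of discrete-time schedules with sequence-dependent changeovers. We strengthen their theorem for changeover times that obey the triangle inequality. When tasks may be repeated freely, we list all facets. We then allow an upper limit on the number of runs of each task, on one or several units. For every $q$, we give an explicit linear extended formulation that implies every valid inequality with integer coefficients and right-hand side at most $q$. Its size is $N^{O(q)}$, where $N$ is the number of binary variables. We prove that, for each fixed $q$, size $N^{\Omega(q)}$ is necessary in the worst case. Finally, when each task may run at most once, we show that deciding whether a point violates a facet with right-hand side 1 is NP-complete.

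**Keywords:** Scheduling; integer programming; changeovers; facets; extended formulations.

## 1. Introduction

Discrete-time mixed-integer programming (MIP) models describe a schedule with one binary variable for each task, unit and starting time. Sequence-dependent changeovers can be enforced in these variables by constraints that keep tasks far enough apart (Kondili et al., 1993; Shah et al., 1993; Wolsey, 1997). Velez et al. (2017) introduced five further families of such constraints. Their main theorem states that the members of one family, (SIIT), define facets of the convex hull of the schedules. It does not determine the other facets, and its polytope omits the constraints that limit how often a task runs. The aim of this paper is to address both points.

Run limits have been studied mostly without changeovers. For one unit on which each task runs at most once, Sousa and Wolsey (1992) derived valid inequalities, and van den Akker et al. (1999) characterized all facets with integer coefficients and right-hand side (RHS) 1 or 2. Waterer et al. (2002) identified these as clique and lifted 5-hole inequalities. Berghman et al. (2021) found further facets for parallel units. For sequence-dependent separation times, Avella et al. (2017) gave a family of clique inequalities. We know of no earlier polynomial-size linear formulation shown to imply all facets with RHS 1 in the presence of changeovers and run limits, or all facets with RHS 3 even without changeovers.

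We prove three theorems. The first two assume the triangle inequality.

1. Without run limits, the nontrivial facets correspond one-to-one to the solutions of an explicit system of equations (Theorem 1).
2. With arbitrary upper run limits and any number of units, a formulation of size $N^{O(q)}$ implies all facets with integer coefficients and RHS at most $q$ (Theorem 2).
3. The exponent in Theorem 2 is optimal up to a constant factor (Theorem 3).

Theorem 1 rests on the classical description of the chains of a partial order; what we add is the explicit list. Theorem 2 is the main result. It applies the lifting of Sherali and Adams (1990) to a flow model of the arc-time-indexed kind (Pessoa et al., 2010). Its closest analogues are the formulations of Bienstock and Zuckerberg (2004) for set covering inequalities with small coefficients, and the decomposition theorem of Karlin et al. (2011), which needs semidefinite constraints. The new ingredient is a branching rule that makes linear constraints sufficient. Theorem 3 adapts the method of Chan et al. (2016).

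Section 2 defines the polytopes and states the results we use. Section 3 gives the formulations and the theorems, whose proofs are in the appendices. Section 4 discusses extensions and assumptions, and Section 5 compares the formulations. Sets in the scheduling models are written in bold.

## 2. Background

### 2.1. Schedules and Run Limits

We are given tasks $i\in\mathbf I$, numbered units $j\in\mathbf J$ and time points $t\in\{0,\dots,T\}$. Processing times $\tau_{ij}\ge1$ and changeover times $\sigma_{ii'j}\ge0$ are integers. We write $\rho_{ii'j}=\tau_{ij}+\sigma_{ii'j}$.

A *run* is a triple $(i,j,t)$, and $X_{ijt}=1$ means that task $i$ starts on unit $j$ at time $t$. Let $\mathbf V$ be the set of runs, with $N=|\mathbf V|\ge2$. Define

$$(i,j,t)\prec(i',j',t')\iff j<j',\ \text{ or }\ j=j'\text{ and }t'\ge t+\rho_{ii'j}. \tag{1}$$

A *schedule* is a set of runs, any two of which are related by $\prec$. Let $H$ be the set of incidence vectors of schedules. This is the set in Theorem 1 of Velez et al. (2017); their Appendix 2 shows that the unit capacity constraints and (SIIT) describe it.

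Given *run limits* $\kappa_i\in\{1,2,\dots,\infty\}$, let

$$H^\kappa=\Big\{X\in H:\ \sum_{j,t}X_{ijt}\le\kappa_i\ \ \forall i\Big\},\qquad P=\operatorname{conv}(H^\kappa). \tag{2}$$

If all $\kappa_i=\infty$, then $P=\operatorname{conv}(H)$. If all $\kappa_i=1$, then $P$ is the polytope of partial schedules. In that case it is the stable set polytope of the *conflict graph*, which joins two runs if they have the same task or are unrelated by $\prec$.

The polytope $P$ is full-dimensional, and removing a run preserves feasibility. Hence each facet other than $X_v\ge0$ can be written as $\pi X\le\pi_0$ with nonnegative integer coefficients. We call it a *$q$-facet* if this can be done with $\pi_0\le q$. For an integer $q\ge1$, let $P_q$ be the set of $X\ge0$ that satisfy all $q$-facet inequalities.

### 2.2. Assumptions

Velez et al. (2017) work under the following conditions.

**Assumption 1.** $\sigma_{ii'j}<\min\{\tau_{ij},\tau_{i'j}\}$.

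**Assumption 2.** $\sigma_{ii''j}<\sigma_{ii'j}+\tau_{i'j}+\sigma_{i'i''j}$.

**Assumption 3.** $\sigma_{iij}=0$.

We keep Assumption 3, drop Assumption 1, and weaken Assumption 2 to the *triangle inequality*

$$\rho_{ii''j}\le\rho_{ii'j}+\rho_{i'i''j}\qquad\forall i,i',i'',j. \tag{3}$$

Except in §4.2, (3) holds throughout. It makes $\prec$ a strict partial order whose chains are the schedules. An *antichain* is a set of pairwise unrelated runs.

### 2.3. Literature Results

Let $\alpha(G)$ be the largest size of a stable set in a graph $G$. The graph is *critical* if deleting any edge increases $\alpha$. We use three known results.

**(R1)** The convex hull of the chains of a finite partial order is given by $X\ge0$ and $\sum_{v\in\mathbf Q}X_v\le1$ for all antichains $\mathbf Q$ (Fulkerson, 1972; Chvátal, 1975).

**(R2)** The facets of a stable set polytope with nonnegative integer coefficients and RHS 1 are exactly the inequalities of the maximal cliques (Padberg, 1973).

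**(R3)** If $G$ is connected and critical, then $\sum_{v\in V(G)}X_v\le\alpha(G)$ defines a facet of its stable set polytope (Chvátal, 1975). If $G$ is an induced subgraph of a larger graph, sequential lifting extends this inequality to a facet for the larger graph, with the same RHS and nonnegative integer coefficients (Nemhauser and Trotter, 1974).

## 3. Proposed Formulations

### 3.1. Facet-defining Constraints (WIN)

Without run limits, $\operatorname{conv}(H)$ is a Cartesian product over the units. We therefore consider one unit and omit $j$.

A pair of vectors $a,b\in\{0,\dots,T\}^{\mathbf I}$ is *closed* if

$$a_i=\max\Big\{0,\ \max_{k\in\mathbf I}\,(b_k-\rho_{ik}+1)\Big\}\qquad\forall i, \tag{4}$$

$$b_k=\min\Big\{T,\ \min_{i\in\mathbf I}\,(a_i+\rho_{ik}-1)\Big\}\qquad\forall k. \tag{5}$$

The window constraints (WIN) are

$$\sum_{i}\ \sum_{t=a_i}^{b_i}X_{it}\le1\qquad\forall\text{ closed }(a,b), \tag{6}$$

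where the inner sum is empty if $a_i>b_i$.

**Theorem 1:** *Suppose that (3) holds. Then $\operatorname{conv}(H)$ is described by $X\ge0$ and constraints (6) for each unit. Every inequality in (6) defines a facet, and different closed pairs define different facets.*

The proof is in Appendix 1. It also shows how to generate the facets: starting from any $a$, one evaluation of (5) followed by one evaluation of (4) gives a closed pair.

### 3.2. Flow Constraints (F)

We now allow run limits and several units. Replace each run $(i,j,t)$ by *nodes* $(i,j,t,c)$, for $c=1,\dots,\min\{\kappa_i,N\}$. The *label* of such a node $v$ is $\ell(v)=(i,c)$. Let $\mathbf U$ be the set of nodes, ordered by applying (1) to their runs.

A chain of nodes is *proper* if its labels are distinct. Dropping the index $c$ maps the proper chains onto the schedules in $H^\kappa$.

Add a source $s$ below all nodes and a sink $e$ above all nodes, and create an arc $(u,v)$ whenever $u\prec v$. Introduce a nonnegative variable $Y_g$ for each arc, each node of $\mathbf U$ and each label, and let $\mathbf G$ be the set of these indices. Constraints (F) are

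$$\sum_{v\succ s}Y_{(s,v)}=1,\qquad \sum_{u\prec v}Y_{(u,v)}=Y_v=\sum_{w\succ v}Y_{(v,w)}\quad\forall v\in\mathbf U, \tag{7}$$

$$Y_l+\sum_{v:\ \ell(v)=l}Y_v=1\qquad\forall\text{ labels } l. \tag{8}$$

Equations (7) describe a unit flow in an acyclic network, which is a convex combination of $s$–$e$ paths. The binary solutions of (F) correspond to the proper chains.

### 3.3. Lifted Constraints (F$_q$)

Write the equations of (F) as $\sum_g\omega_{rg}Y_g=\beta_r$. We multiply each of them by every product of at most $2q$ variables and linearize. This gives a variable $Z_{\mathbf S}\ge0$ for each $\mathbf S\subseteq\mathbf G$ with $|\mathbf S|\le2q+1$, and constraints (F$_q$):

$$Z_\emptyset=1,\qquad\sum_{g}\omega_{rg}Z_{\mathbf S\cup\{g\}}=\beta_rZ_{\mathbf S}\quad\forall r,\ |\mathbf S|\le2q, \tag{9}$$

$$X_{ijt}=\sum_cZ_{\{(i,j,t,c)\}}\qquad\forall i,j,t. \tag{10}$$

Let $R_q$ be the projection of (F$_q$) onto $X$. We call a set $\mathbf W\subseteq\mathbf V$ *$q$-thin* if no schedule in $H^\kappa$ contains more than $q$ of its runs. A $q$-thin set may involve any number of tasks and time points.

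**Theorem 2:** *Suppose that (3) holds. For any run limits and any $q\ge1$, formulation (F$_q$) has $N^{O(q)}$ variables and constraints, and has the following properties.*

*(a) $P\subseteq R_q\subseteq\operatorname{conv}(H)$, and the integer points of $R_q$ are exactly $H^\kappa$.*

*(b) For every $q$-thin set $\mathbf W$, the projections of $R_q$ and $P$ onto the coordinates in $\mathbf W$ are equal.*

*(c) Every inequality that is valid for $P$ and has integer coefficients and RHS at most $q$ is valid for $R_q$. In particular, $R_q\subseteq P_q$.*

The proof is in Appendix 2. The next theorem, proved in Appendix 3, shows that no other choice of auxiliary variables gives an exponent of smaller order.

**Theorem 3:** *There is an absolute constant $\gamma>0$ with the following property. For every fixed $q\ge1$ there are instances, with $N$ arbitrarily large, on which every linear system whose projection $R$ satisfies $P\subseteq R\subseteq P_q$ has at least $N^{\gamma q}$ inequalities. The instances have one unit and all $\kappa_i=1$, and they satisfy Assumptions 1–3.*

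## 4. Remarks

### 4.1. Extensions

The proof of Theorem 2 uses only that $\prec$ is a partial order. It therefore remains valid when runs are deleted to model release times, deadlines or unit eligibility.

Demand constraints, or equations requiring each task to run exactly once, can be appended to (F$_q$). The inequalities in Theorem 2 then remain implied. We make no claim about further facets that such lower limits create.

For fixed $q$, linear programming decides in polynomial time whether a rational point $X^*$ lies in $R_q$. If it does, it satisfies all $q$-facets. If it does not, Farkas' lemma gives a valid inequality in the original variables that cuts it off.

### 4.2. Assumptions

Neither Theorem 1 nor Theorem 2 survives the removal of (3), if schedules are still defined by pairwise separation.

For Theorem 1, take one unit with $\rho_{13}>\rho_{12}+\rho_{23}$, $\tau_2\ge2$ and a long horizon. Among the runs

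$$(1,t-\rho_{12}),\quad(3,t+\rho_{23}),\quad(2,t+\tau_2-1),\quad(2,t),\quad(2,t-1),$$

exactly the cyclically consecutive pairs are unrelated. Giving each the value $1/2$ satisfies (6), although a schedule contains at most two of them.

For Theorem 2, take any graph $G$ on $\{1,\dots,n\}$. Use one unit, $T=n$ and $\tau_i=1$, with $\sigma_{ik}=n$ on the edges and $\sigma_{ik}=0$ elsewhere. The schedules made of the runs $(i,t)$ with $t=i$ are the stable sets of $G$. A formulation with $r$ inequalities that implies all 1-facets gives a cover of the disjoint (clique, stable set) pairs of $G$ by $r+1$ combinatorial rectangles (Yannakakis, 1991). For some graphs, such covers need superpolynomially many rectangles (Göös, 2015; Balodis et al., 2021).

## 5. Relative Tightness of Formulations

By Theorems 1 and 2, both (WIN) and (F$_q$) imply every changeover constraint that is valid for $H$. If all $\kappa_i=1$, then (F$_1$) also implies every clique inequality of the conflict graph, including the changeover constraints of Wolsey (1997). The following propositions, all for one unit, quantify the differences.

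**Proposition 1:** *Under Assumptions 1–3, a point satisfying the capacity constraints and (SIIT) can give the left-hand side of (6) a value arbitrarily close to 2.*

**Proof:** Take $2m$ tasks with $\tau_i=2$ and $\sigma_{ik}=1$ for $i\ne k$, and let $T\ge2$. The capacity constraints and (SIIT) become

$$\sum_k(X_{k,t-1}+X_{kt})\le1,\qquad X_{i,t-1}+X_{it}+\sum_{k\ne i}(X_{k,t-2}+X_{k,t-1})\le1.$$

Give the value $1/(m+1)$ to $X_{i0}$ for $i\le m$ and to $X_{i2}$ for $i>m$, and zero to all other variables. Each constraint contains at most $m+1$ nonzero variables, so it holds. The $2m$ runs form an antichain, because $\rho_{ik}=3$ for $i\ne k$. By Appendix 1, they all appear in one inequality (6), whose left-hand side is $2m/(m+1)$. ■

In this example, (SIIT) at $t=0$ reduces to $X_{i0}\le1$, which is not a facet. The theorem of Velez et al. (2017) should thus be read for inequalities that the horizon does not truncate. Equations (4) and (5) account for truncation exactly.

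**Proposition 2:** *Let $n=|\mathbf I|$, $\bar\sigma=\max\sigma_{ik}$ and $\psi=(\bar\sigma+1)^n-\bar\sigma^n$. There are at most $(T+1)\psi$ facets (6). If all $\tau_i=\tau$ and $\sigma_{ik}=\bar\sigma$ for $i\ne k$, there are at least $(T-\tau-\bar\sigma+2)\psi$.*

**Proof:** By (5), the entries of $b$ differ by at most $\bar\sigma$. There are $\psi$ such integer vectors with a given smallest entry, and $b$ determines $a$. This gives the upper bound.

In the uniform case, take any such $b$ whose smallest entry is between $\tau-1$ and $T-\bar\sigma$, and set $a_i=b_i-\tau+1$. Then $b_k-a_i\le\rho_{ik}-1$, with equality for $k=i$. Hence $(a,b)$ is closed. ■

For comparison, when $\bar\sigma<\tau$ in the uniform case, (SIIT) has $n$ inequalities per time point.

**Proposition 3:** *If all $\kappa_i=1$, deciding whether a rational point $X^*$ violates a 1-facet of $P$ is NP-complete. This holds even when $T=8$, Assumptions 1–3 hold, and $X^*$ lies in $\operatorname{conv}(H)$ and satisfies the run limits.*

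**Proof:** By (R2), a violated maximal clique is a certificate. For hardness, we reduce from deciding whether $\alpha(G)>k$, where $G$ has $n\ge1$ vertices and $k\ge1$.

For each vertex $u$, create a long task $u$ with processing time 5 and a short task $u'$ with processing time 3. For $u\ne v$, set $\sigma_{uv'}=\sigma_{v'u}=2$. Also set $\sigma_{uv}=3$ if $uv$ is an edge, and $\sigma_{uv}=4$ otherwise. All other changeover times are zero.

Assumptions 1 and 3 are immediate. The RHS in Assumption 2 is always at least 3. It is at least 5 when $i$ and $i''$ are distinct long tasks, which is the only case with $\sigma_{ii''}>2$. So Assumption 2 holds.

Consider the runs $u^-=(u,0)$, $u^0=(u',5)$ and $u^+=(u,8)$. The nonconflicting pairs among them are $\{u^-,u^0\}$, $\{u^0,u^+\}$, and $\{u^-,v^+\}$ for edges $uv$. A clique of the conflict graph thus contains at most two of the three runs of $u$, and contains two only if they are $u^-$ and $u^+$. The vertices contributing two runs form a stable set of $G$. Conversely, we obtain a clique by taking $u^-,u^+$ for the vertices of a stable set and $u^0$ for the others. The largest clique on these runs therefore has size $n+\alpha(G)$.

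Let $X^*$ equal $1/(n+k)$ on these $3n$ runs and zero elsewhere. It is a convex combination of the $n$ chains $u^-\prec u^0\prec u^+$ and the empty chain, and it satisfies the run limits. It violates a maximal clique inequality exactly when $\alpha(G)>k$. ■

The point $X^*$ is feasible for the flow model (F), so (F) alone does not imply all 1-facets. Also, unless P = NP, these facets cannot be separated exactly in polynomial time. Formulation (F$_1$) avoids this obstacle by enforcing a larger class of valid inequalities.

## 6. Conclusions

Under the triangle inequality, we extended the facet theorem of Velez et al. (2017) to a complete and irredundant description of their polytope. With upper run limits, we showed that all facets with integer coefficients and RHS at most $q$ are implied by a formulation of size $N^{O(q)}$, and that this exponent has the optimal order. The results are theoretical, and we report no computations. Formulation (F$_q$) is large even for $q=1$, so its use in practice would require selecting a small subset of its variables.

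## Notation

| Symbol | Meaning |
|---|---|
| $\mathbf V$, $N$ | Set of runs and its size |
| $\mathbf U$, $\mathbf G$ | Nodes and variable indices of (F) |
| $\rho_{ii'j}$ | Least time from a start of $i$ to a later start of $i'$ on unit $j$ |
| $\kappa_i$ | Run limit of task $i$ |
| $H$, $H^\kappa$ | Schedules without and with run limits |
| $P$, $P_q$ | Convex hull of $H^\kappa$, and its relaxation by $q$-facets |
| $R_q$ | Projection of (F$_q$) onto $X$ |

## Appendix 1: Proof of Theorem 1

Let $\mathbf Q(a,b)=\{(i,t):a_i\le t\le b_i\}$. By (R1) and (R2), it suffices to show that $(a,b)\mapsto\mathbf Q(a,b)$ is a bijection from the closed pairs to the maximal antichains.

Call a pair in $\{0,\dots,T\}^{\mathbf I}\times\{0,\dots,T\}^{\mathbf I}$ *admissible* if $b_k-a_i\le\rho_{ik}-1$ for all $i,k$. Closed pairs are admissible, and $\mathbf Q(a,b)$ is an antichain for every admissible pair.

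(1) *Generating closed pairs.* Given $a$, compute $b'$ by (5), and then compute $a'$ from $b'$ by (4). Both vectors have entries in $\{0,\dots,T\}$ because $\rho_{ik}\ge1$. Since $(a,b')$ is admissible, $a'\le a$. Applying (5) to $a'$ gives a vector that is at most $b'$ by monotonicity, and at least $b'$ because $(a',b')$ is admissible. Hence $(a',b')$ is closed. If $(a,b)$ is admissible, then $b\le b'$, so $\mathbf Q(a,b)\subseteq\mathbf Q(a',b')$.

(2) *A closed pair gives a maximal antichain.* Let $0\le t<a_i$. By (4), $a_i=b_k-\rho_{ik}+1$ for some $k$, so $(i,t)\prec(k,b_k)$. Either $(k,b_k)\in\mathbf Q(a,b)$, or $b_k<a_k$ and we repeat the argument from $(k,b_k)$. Time increases at each step, so the process ends. By transitivity, $(i,t)$ precedes a member of $\mathbf Q(a,b)$. Symmetrically, (5) shows that every run $(i,t)$ with $t>b_i$ follows a member. Thus no run can be added.

(3) *The map is injective.* By admissibility, a run $(i,t)$ with $t\ge a_i$ precedes no member of $\mathbf Q(a,b)$. Together with step (2), this shows that $a_i$ is the least $t$ for which $(i,t)$ precedes no member. Likewise, $b_i$ is the greatest $t$ for which $(i,t)$ follows no member.

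(4) *The map is surjective.* Given a maximal antichain $\mathbf Q$, define $a$ and $b$ by the rules in step (3). These values exist because $(i,T)$ precedes no run and $(i,0)$ follows none. Clearly $\mathbf Q\subseteq\mathbf Q(a,b)$.

By maximality, $(i,a_i)$ belongs to $\mathbf Q$ or follows a member of $\mathbf Q$. If $(i,a_i)\prec(k,b_k)$, then $(k,b_k)$ would follow a member, contrary to its definition. So $(a,b)$ is admissible. Step (1) gives a closed pair whose antichain contains $\mathbf Q$, and hence equals $\mathbf Q$. ■

## Appendix 2: Proof of Theorem 2

We have $|\mathbf U|\le N^2$ and $|\mathbf G|=O(N^4)$, which gives the size bound.

**Part (a).** A proper chain gives a binary solution $Y$ of (F), and $Z_{\mathbf S}=\prod_{g\in\mathbf S}Y_g$ satisfies (9). Hence $P\subseteq R_q$. Conversely, the variables $Z_{\{g\}}$ satisfy (F). By path decomposition, every $X\in R_q$ lies in $\operatorname{conv}(H)$, and by (8) it satisfies the run limits. If it is integer, it belongs to $H^\kappa$.

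**Part (b).** Fix a solution $(X,Z)$ of (F$_q$) and a $q$-thin set $\mathbf W$. Let $\widehat{\mathbf W}$ be the set of nodes whose runs lie in $\mathbf W$. It contains no proper chain of $q+1$ nodes. We will express $(Z_{\{g\}})_g$ as a convex combination of solutions of (F) that are binary on $\widehat{\mathbf W}$.

(1) *Conditioning.* Let $|\mathbf S|\le2q$. By (9), the vector $(Z_{\mathbf S\cup\{g\}})_g$ satisfies (F) with its RHS multiplied by $Z_{\mathbf S}$. If $Z_{\mathbf S}=0$, this vector is zero, by (8) and (7). Otherwise,

$$Y^{\mathbf S}_g=Z_{\mathbf S\cup\{g\}}/Z_{\mathbf S}$$

defines a solution of (F) with $Y^{\mathbf S}_g=1$ for all $g\in\mathbf S$.

Call $\mathbf B\subseteq\mathbf G$ a *branching set* if every solution of (F) satisfies $\sum_{h\in\mathbf B}Y_h=1$. In both cases above, $Z_{\mathbf S}=\sum_{h\in\mathbf B}Z_{\mathbf S\cup\{h\}}$. If $|\mathbf S|\le2q-1$, this identity also applies to each $\mathbf S\cup\{g\}$. When $Z_{\mathbf S}>0$, we obtain the convex combination

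$$Y^{\mathbf S}=\sum_{h\in\mathbf B:\ Z_{\mathbf S\cup\{h\}}>0}\frac{Z_{\mathbf S\cup\{h\}}}{Z_{\mathbf S}}\;Y^{\mathbf S\cup\{h\}}. \tag{A1}$$

We may thus branch repeatedly from $Y^\emptyset$, choosing each branching set according to the earlier outcomes. If the resulting tree has depth at most $2q$, then $Y^\emptyset$ is a convex combination of the solutions at its leaves.

(2) *Branching on cuts.* Along each branch, we maintain a current node $u_p$ and a proper chain $w_1\prec\dots\prec w_p\preceq u_p$, with all $w_r\in\widehat{\mathbf W}$. The labels of the nodes $w_r$ are called *recorded*. Initially, $p=0$ and $u_0=s$. At stage $p$, define

$$\mathbf C_p=\big\{w\in\widehat{\mathbf W}:\ w\succ u_p,\ \ \ell(w)\notin\{\ell(w_1),\dots,\ell(w_p)\}\big\}.$$

If $\mathbf C_p$ is empty, go to step (3). Otherwise, let

$$\mathbf D_p=\{v\in\mathbf U\cup\{e\}:\ v\succeq w\text{ for some }w\in\mathbf C_p\}.$$

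This set contains $e$ but not $s$, and by transitivity no arc leaves it. Every $s$–$e$ path enters it exactly once, so the entering arcs form a branching set. Branch on this set.

In the branch of arc $(u,v)$, set $u_{p+1}=v$. If $v=e$, go to step (3). Otherwise, choose $w_{p+1}\in\mathbf C_p$ with $w_{p+1}\preceq v$, **taking $w_{p+1}=v$ whenever $v\in\mathbf C_p$**, and continue with stage $p+1$.

Every member of $\mathbf C_p$ extends $w_1,\dots,w_p$ to a proper chain in $\widehat{\mathbf W}$. Hence the invariant is preserved, and $\mathbf C_q$ is empty if stage $q$ is reached. This step therefore uses at most $q$ branchings and records at most $q$ labels.

(3) *Branching on labels.* For each recorded label, branch on the indices that occur in its equation (8). The total depth is at most $2q$.

(4) *The leaves.* Let $Y$ be the solution at a leaf, and fix a path decomposition of its flow. Each arc selected in step (2) has flow 1, so it lies on every path of the decomposition.

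We claim that every $w\in\widehat{\mathbf W}$ with $Y_w>0$ has a recorded label. Suppose not, and take a path of the decomposition through $w$. Let $p$ be the largest index with $u_p\prec w$. Then $u_p\ne e$, so stage $p$ was reached, and $w\in\mathbf C_p$. Thus a branching took place at stage $p$, and $u_{p+1}$ is the first node of the path in $\mathbf D_p$. Since $w\in\mathbf D_p$, we have $u_{p+1}\preceq w$. The choice of $p$ forces $u_{p+1}=w$. But then the rule in step (2) sets $w_{p+1}=w$ and records its label, a contradiction.

For each recorded label, step (3) fixed one variable of (8) to 1, so all variables in that equation are binary. By the claim, $Y$ is binary on $\widehat{\mathbf W}$. The nodes with value 1 lie on a common path, and they have distinct labels by (8). They therefore form a proper chain.

Averaging over the leaves and using (10), we find that the restriction of $X$ to $\mathbf W$ is a convex combination of restrictions of points of $H^\kappa$. Together with $P\subseteq R_q$, this proves (b).

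**Part (c).** Let $\pi X\le\pi_0$ be valid for $P$, with $\pi$ integer and $\pi_0\le q$. Let $\mathbf W=\{v:\pi_v\ge1\}$. Because removing runs preserves feasibility, $\sum_{v\in\mathbf W}\pi_vX_v\le\pi_0$ is also valid. It follows that $\mathbf W$ is $q$-thin. By (b), the latter inequality holds on $R_q$. With $X\ge0$, it implies the original one. ■

## Appendix 3: Proof of Theorem 3

We first embed graphs in a scheduling instance. We then bound the size of any formulation that implies the resulting inequalities.

### A3.1. The Instance

Take one unit, $T=m^2-1$, zero changeover times and all $\kappa_i=1$. There is a long task with processing time $m$ for each $u\in\{0,\dots,m-1\}$. There is a short task with processing time 1 for each pair $\{u,v\}$ of distinct such indices. Thus $N\le m^4$, and Assumptions 1–3 hold. Consider the runs

$$L_u=(u,\ um),\qquad S_{uv}=(\{u,v\},\ um+v)\quad(u\ne v).$$

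The only conflicts among them are $L_uS_{uv}$ and $S_{uv}S_{vu}$.

Let $F$ be a graph with vertices in $\{0,\dots,m-1\}$. Let $F^*$ be the conflict graph induced by $L_u$ for $u\in V(F)$, and by $S_{uv},S_{vu}$ for $uv\in E(F)$. It is obtained by subdividing each edge of $F$ twice.

If $B\subseteq V(F)$ spans $k$ edges, the largest stable set of $F^*$ whose long runs are indexed by $B$ has size $|B|-k+|E(F)|$. The maximum of $|B|-k$ is $\alpha(F)$. This gives the standard identity $\alpha(F^*)=\alpha(F)+|E(F)|$, and the valid inequality

$$\sum_{v\in V(F^*)}X_v\le\alpha(F)+|E(F)|. \tag{A2}$$

**Lemma 1:** *If $\alpha(F)+|E(F)|\le q$, then (A2) is valid for $P_q$.*

**Proof:** By (R2), the inequalities $X_v\le1$, and $X_v+X_w\le1$ for conflicting runs, hold on $P_q$. If deleting an edge $uv$ leaves $\alpha(F)$ unchanged, then (A2) is the sum of the inequality for $F-uv$ and the one for $S_{uv}S_{vu}$. Also, (A2) is additive over components. We may therefore assume that $F$ is connected and critical.

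A single vertex is immediate. For a single edge, (A2) is the sum of two edge inequalities. In the remaining cases we show that $F^*$ is critical, so that (R3) and $X\ge0$ give the result. Let $uv\in E(F)$.

(1) *Deleting $L_uS_{uv}$.* Take a stable set $B$ of size $\alpha(F)+1$ in $F-uv$. Select its long runs and $S_{uv}$. For every other edge of $F$, select one short run at an end outside $B$. This gives a stable set of size $\alpha(F^*)+1$.

(2) *Deleting $S_{uv}S_{vu}$.* One end, say $u$, has a neighbor $u'\ne v$. A stable set of size $\alpha(F)+1$ in $F-uu'$ contains $u$, and hence not $v$. Removing $u$ gives a maximum stable set $B$ of $F$ that avoids both $u$ and $v$. Select its long runs, both $S_{uv}$ and $S_{vu}$, and one short run for every other edge as before. The size is again $\alpha(F^*)+1$. ■

Each $z\in\{0,1\}^m$ defines a schedule in $H^\kappa$ as follows. Select $L_u$ when $z_u=1$. For each pair with $z_uz_v=0$, select one short run at an end where $z$ is zero. The slack of (A2) at this schedule is

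$$f_F(z)=\alpha(F)-\sum_{u\in V(F)}z_u+\sum_{uv\in E(F)}z_uz_v. \tag{A3}$$

### A3.2. Two Lemmas on Slack Functions

A *$d$-junta* is a function of at most $d$ coordinates. The next lemma combines the graph construction of Feige et al. (1996) with Tseitin's parity constraints on expanders, as used by Grigoriev (2001).

**Lemma 2:** *There is $\eta>0$ such that, for every sufficiently large even $k$, some graph $F$ satisfies $\alpha(F)+|E(F)|\le19k$ and $f_F$ is not a sum of nonnegative $\lfloor\eta k\rfloor$-juntas.*

**Proof:** For some $\theta>0$ and all large even $k$, there is a simple 3-regular graph $\Gamma$ on $k$ vertices in which at least $\theta|C|$ edges leave every set $C$ of at most $k/2$ vertices (Bollobás, 1988). Set $\eta=\theta/7$ and $d=\lfloor\eta k\rfloor$, with $k$ large enough that $d\ge1$.

Fix a vertex $c_0$. An assignment $x\in\{0,1\}^{E(\Gamma)}$ *satisfies* $c_0$ if the sum over its three edges is odd. It satisfies any other vertex if that sum is even. No assignment satisfies all vertices, since each edge is counted twice.

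For each vertex of $\Gamma$, the graph $F$ has four vertices, one for each satisfying assignment of the three incident edges. Two vertices of $F$ are adjacent if they disagree on a common edge. Then $|E(F)|=6k+8\cdot3k/2=18k$ and $\alpha(F)\le k-1$.

Let $z(x)$ indicate the vertices of $F$ that agree with $x$. They form a stable set, so $f_F(z(x))=\alpha(F)-\operatorname{sat}(x)$, where $\operatorname{sat}(x)$ counts the satisfied vertices. If $f_F$ were a sum of nonnegative $d$-juntas, this function of $x$ would be a sum of nonnegative $3d$-juntas.

Let $\mu_c$ be the uniform distribution on the assignments that violate only $c$. The zero assignment violates only $c_0$, and flipping the edges of a path from $c$ to $c'$ maps $\mu_c$ to $\mu_{c'}$. In particular, every $\mu_c$ is defined.

Let $A$ be a set of at most $3d$ edges. Then $\Gamma-A$ has a component with more than $k/2$ vertices, since otherwise $|A|\ge\theta k/2>3d$. Flipping paths inside this component shows that the marginal of $\mu_c$ on $A$ is the same for all its vertices $c$. Denote this marginal by $\nu_A$. For $A'\subseteq A$, the large component for $A$ lies in the one for $A'$, so $\nu_{A'}$ is a marginal of $\nu_A$.

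Define a linear functional $\Lambda$ on multilinear polynomials of degree at most $3d$ by assigning to the monomial on $A$ its expectation under $\nu_A$. By consistency, $\Lambda$ equals the $\nu_A$-expectation on every function of $x_A$. It is therefore nonnegative on nonnegative $3d$-juntas.

If $A$ consists of the three edges at $c$, then $c$ lies outside the large component, so it is satisfied with probability 1 under $\nu_A$. Hence $\Lambda(\alpha(F)-\operatorname{sat})=\alpha(F)-k<0$, a contradiction. ■

The following lemma is a version of the junta approximation and random restriction argument of Chan et al. (2016). We prove it in the form we need.

**Lemma 3:** *Fix $d$ and a function $f:\{0,1\}^p\to\mathbb R_{\ge0}$ that is not a sum of nonnegative $d$-juntas. Let $g_1,\dots,g_r$ be nonnegative functions on $\{0,1\}^m$. Suppose that, for every injection $\phi$ of the $p$ coordinates into the $m$ coordinates, $f_\phi(z)=f(z_{\phi(1)},\dots,z_{\phi(p)})$ is a nonnegative combination of them. If $m$ is sufficiently large, then $r>m^d$.*

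**Proof:** Expectations are over the uniform distribution, and $\|g\|=\mathbb E|g|$. Scale $f$ so that $f\le1$. The sums of nonnegative $d$-juntas form a finitely generated, hence closed, cone. Let $\varepsilon>0$ be the distance of $f$ from this cone.

Suppose that $r\le m^d$. Discard zero functions and scale the others so that $\mathbb Eg_l=1$. In any representation $f_\phi=\sum_l\lambda_lg_l$, we have $\sum_l\lambda_l\le1$ and $\lambda_l\max g_l\le1$. Call $l$ *regular* if $\max g_l\le4r/\varepsilon$. The other indices have total weight at most $\varepsilon/4$.

Fix a regular $g=g_l$. For a set $J$ of coordinates, write

$$g^J=\mathbb E[g\mid z_J],\qquad h(J)=\mathbb E[g^J\ln g^J].$$

Then $0\le h(J)\le\ln(4r/\varepsilon)$. Starting from the empty set, add at most $p$ coordinates at a time for as long as some such addition increases $h$ by more than $\varepsilon^2/32$. This ends with a set $J=J_l$ of size $O(\log m)$, where the constant depends only on $f$ and $d$.

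For any set $A$ of $p$ coordinates, $h(J\cup A)-h(J)$ is the relative entropy of the density $g^{J\cup A}$ with respect to $g^J$. Pinsker's inequality gives $\|g^{J\cup A}-g^J\|\le\varepsilon/4$. Conditioning on $z_A$ and using the independence of the coordinates, we get

$$\|g_l^A-g_l^{A\cap J_l}\|\le\varepsilon/4. \tag{A4}$$

Choose $\phi$ uniformly at random, and let $A$ be its image. The probability that $|A\cap J_l|>d$ is at most $\binom p{d+1}(|J_l|/m)^{d+1}=o(m^{-d})$. By the union bound, for large $m$ some $\phi$ satisfies $|A\cap J_l|\le d$ for all regular $l$.

Conditioning the representation of this $f_\phi$ on $z_A$ gives $f_\phi=\sum_l\lambda_lg_l^A$. By (A4) and the bound on the weight of the other indices, $f_\phi$ is within $\varepsilon/2$ of

$$\sum_{l\text{ regular}}\lambda_l\,g_l^{A\cap J_l}.$$

This is a sum of nonnegative $d$-juntas on $A$, which contradicts the definition of $\varepsilon$. ■

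### A3.3. Completion of the Proof

First let $q\ge q_0$, where $q_0$ is a large absolute constant. Let $k$ be the largest even integer with $19k\le q$, and take $F$ and $d=\lfloor\eta k\rfloor$ from Lemma 2.

Consider a system with $r$ inequalities whose projection satisfies $P\subseteq R\subseteq P_q$. For each $z\in\{0,1\}^m$, choose a solution of the system that projects to the schedule of $z$. The slacks of the inequalities at these solutions are $r$ nonnegative functions of $z$.

By Lemma 1, (A2) is valid for $R$ for every placement of $F$ in $\{0,\dots,m-1\}$. By Farkas' lemma, each corresponding slack function (A3) is a nonnegative combination of these $r$ functions and the constant 1. For large $m$, Lemma 3 gives $r+1>m^d$. Hence

$$r\ge m^d\ge N^{d/4}\ge N^{\gamma q}$$

for a suitable absolute constant $\gamma>0$.

For $q<q_0$, the set $R$ is full-dimensional and lies in $[0,1]^N$. Any direction that preserves all equations and all slacks of the system must project to zero, because $R$ is bounded. Thus $r\ge\dim R=N$. Choosing $\gamma\le1/q_0$ covers these values of $q$ as well. ■

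## References

- Avella, P., M. Boccia, C. Mannino and I. Vasilyev (2017). Time-indexed formulations for the runway scheduling problem. *Transportation Science* **51**(4): 1196-1209.
- Balodis, K., S. Ben-David, M. Göös, S. Jain and R. Kothari (2021). Unambiguous DNFs and Alon–Saks–Seymour. arXiv:2102.08348.
- Berghman, L., F. C. R. Spieksma and V. T'kindt (2021). Solving a time-indexed formulation for an unrelated parallel machine scheduling problem by preprocessing and cutting planes. *RAIRO Operations Research* **55**: S1747-S1765.
- Bienstock, D. and M. Zuckerberg (2004). Subset algebra lift operators for 0-1 integer programming. *SIAM Journal on Optimization* **15**(1): 63-95.
- Bollobás, B. (1988). The isoperimetric number of random regular graphs. *European Journal of Combinatorics* **9**(3): 241-244.
- Chan, S. O., J. R. Lee, P. Raghavendra and D. Steurer (2016). Approximate constraint satisfaction requires large LP relaxations. *Journal of the ACM* **63**(4). arXiv:1309.0563.
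- Chvátal, V. (1975). On certain polytopes associated with graphs. *Journal of Combinatorial Theory B* **18**(2): 138-154.
- Feige, U., S. Goldwasser, L. Lovász, S. Safra and M. Szegedy (1996). Interactive proofs and the hardness of approximating cliques. *Journal of the ACM* **43**(2): 268-292.
- Fulkerson, D. R. (1972). Anti-blocking polyhedra. *Journal of Combinatorial Theory B* **12**(1): 50-71.
- Göös, M. (2015). Lower bounds for clique vs. independent set. *Proceedings of FOCS 2015*, 1066-1076.
- Grigoriev, D. (2001). Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoretical Computer Science* **259**: 613-622.
- Karlin, A. R., C. Mathieu and C. T. Nguyen (2011). Integrality gaps of linear and semi-definite programming relaxations for knapsack. *Proceedings of IPCO 2011*. arXiv:1007.1283.
- Kondili, E., C. C. Pantelides and R. W. H. Sargent (1993). A general algorithm for short-term scheduling of batch operations. I. MILP formulation. *Computers & Chemical Engineering* **17**(2): 211-227.
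- Nemhauser, G. L. and L. E. Trotter (1974). Properties of vertex packing and independence system polyhedra. *Mathematical Programming* **6**: 48-61.
- Padberg, M. W. (1973). On the facial structure of set packing polyhedra. *Mathematical Programming* **5**: 199-215.
- Pessoa, A., E. Uchoa, M. Poggi de Aragão and R. Rodrigues (2010). Exact algorithm over an arc-time-indexed formulation for parallel machine scheduling problems. *Mathematical Programming Computation* **2**: 259-290.
- Shah, N., C. C. Pantelides and R. W. H. Sargent (1993). A general algorithm for short-term scheduling of batch operations. II. Computational issues. *Computers & Chemical Engineering* **17**(2): 229-244.
- Sherali, H. D. and W. P. Adams (1990). A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics* **3**(3): 411-430.
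- Sousa, J. P. and L. A. Wolsey (1992). A time indexed formulation of non-preemptive single machine scheduling problems. *Mathematical Programming* **54**: 353-367.
- van den Akker, J. M., C. P. M. van Hoesel and M. W. P. Savelsbergh (1999). A polyhedral approach to single-machine scheduling problems. *Mathematical Programming* **85**(3): 541-572.
- Velez, S., Y. Dong and C. T. Maravelias (2017). Changeover formulations for discrete-time mixed-integer programming scheduling models. *European Journal of Operational Research* **260**(3): 949-963.
- Waterer, H., E. L. Johnson, P. Nobili and M. W. P. Savelsbergh (2002). The relation of time indexed formulations of single machine scheduling problems to the node packing problem. *Mathematical Programming* **93**: 477-494.
- Wolsey, L. A. (1997). MIP modelling of changeovers in production planning and scheduling problems. *European Journal of Operational Research* **99**(1): 154-165.
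- Yannakakis, M. (1991). Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences* **43**(3): 441-466.
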